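\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{times}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=0.7in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{On approximating arbitrary dynamics with a fixed nonlinear\\ integral controller and a positive linear cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A persistent-input/persistent-output (PIPO) plant and a persistent-input/transient-output (PITO) controller generate, under mild conditions, a bounded control signal. We ask what such a loop can do within its bounds when the plant is a chain of identical first-order linear stages, read out with nonnegative weights. We fix any smooth integral controller whose remaining modes are stable and whose integral gain is positive, with nonzero derivative, at the operating point. We prove that, by choosing only the length of the chain and the weights, every smooth flow on a compact manifold can be reproduced on an attracting invariant manifold of the loop, up to a change of time scale, an added fast rotation, and an arbitrarily small $C^r$ error. The regulated equilibrium is exponentially stable at the same time. The result covers the antithetic controller and the ``nonlinear II'' controller for all values of their rate constants, and yields chaos and arbitrarily many stable periodic orbits in mass-action networks with a single bimolecular reaction. The construction is local, and we give no estimate of the length of the chain.
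\end{abstract}

\section{Introduction}
\label{sec:intro}

An integrator built from molecules has to keep its output nonnegative, and the known designs achieve this by being nonlinear. The antithetic integral controller (AIC) of Briat, Gupta, and Khammash~\cite{AFC} uses the mutual annihilation of two species. The ``nonlinear II'' motif of~\cite{shoval} and the exponential and logistic controllers of~\cite{briat} use multiplicative growth. Even with a linear plant, therefore, the closed loop is a nonlinear system, and its behavior away from equilibrium needs a separate analysis.

The first step in that analysis is boundedness. Wafi, de Oliveira, and Sontag~\cite{wafi} proved that all solutions are bounded when the AIC is connected to a stable positive linear plant with nonzero gain. De Oliveira, Wafi, and Sontag~\cite{pipo} then isolated the mechanism. They showed that a PIPO plant and a PITO controller produce a bounded control signal, given forward completeness and an affine growth bound, and they verified PITO for the AIC and for the nonlinear II controller.

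One motivation for these results is that, in the cases understood so far, bounded trajectories are simple. With a first-order plant, the positive equilibrium attracts all positive solutions, for the nonlinear II loop~\cite{shoval} and, as Jongeneel recently proved, for the AIC~\cite{jongeneel}. When the AIC drives a two-stage cascade and senses its last stage, every bounded trajectory that stays away from the equilibrium approaches a periodic orbit~\cite{margaliot}. The same argument applies to longer cascades, as noted in~\cite{wafi}. This raises the question that we study. \emph{If the controller is one of these PITO controllers and the PIPO plant is stable, positive, and linear, which dynamics can the loop have?} There is reason to expect a short list: the feedback is negative, the nonlinearity is fixed, and all information passes through one scalar signal.

Our main result shows that the list is essentially unrestricted. We keep the cascade, with identical stages of any prescribed rate, and only allow the sensor to read several stages with nonnegative weights. Given a smooth vector field $X$ on a compact manifold $M$, we choose the length and the weights so that the loop has an attracting invariant manifold diffeomorphic to $M\times S^1$. The circle coordinate rotates, and the $M$ coordinate follows, on a slow time scale, an arbitrarily small perturbation of $X$ (Theorem~\ref{thm:main}). The equilibrium is nevertheless exponentially stable. The theorem holds for every smooth integral controller whose other modes are stable and whose integral gain is positive and has nonzero derivative at the operating point.

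Realization theorems go back to Smale's for competitive systems~\cite{smale}. We borrow the strategy of prescribing the dynamics on a center manifold from Pol\'a\v cik~\cite{polacik} and from Faria and Magalh\~aes~\cite{faria}, who treat parabolic and delay equations. In these three works the nonlinearity is chosen to fit the target. We also borrow the use of fast variables as the hidden layer of a neural network, which appears in Vakulenko's work~\cite{vakulenko} and, for chemical reactions, in~\cite{dack}. The idea of treating quadratic mode interactions as circuit elements is in the spirit of Tao~\cite{tao}.

In the biochemical setting, the networks of Dack et al.~\cite{dack} approximate arbitrary dynamics, and those of Briat~\cite{machines}, which also make use of linear cascades and P\'olya's theorem, approximate positive operators with fading memory. Both constructions add nonlinear reactions as the target requires. Plesa~\cite{plesa} obtains three-species mass-action systems with few nonlinear terms from known chaotic examples, under a robustness hypothesis. Here no nonlinear term may be added or adjusted. For the AIC, the resulting network has exactly one bimolecular reaction, whatever the target. We are not aware of an earlier proof that the AIC with a stable positive linear plant can be chaotic at all.

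Section~\ref{sec:prelim} fixes the setting and recalls the invariant-manifold results that we use. Section~\ref{sec:main} defines universality and proves the main theorem. Section~\ref{sec:examples} relates its hypothesis to positivity and checks it for the two controllers of~\cite{pipo}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminary Definitions}
\label{sec:prelim}

Smooth means $C^\infty$, compact manifolds have no boundary, and $S^1=\R/2\pi\mathbb Z$. An integer $r\ge1$ is fixed throughout. A compact invariant $C^r$ submanifold $\cN$ of a flow $\varphi^t$ is \emph{normally attracting} if there are $K>0$, $\mu\ge0$, and $\lambda>r\mu$ such that
\[
\|D\varphi^t|_{T\cN}\|\le Ke^{\mu|t|}\qquad\forall t\in\R,
\]
and the map induced by $D\varphi^t$ on the normal (quotient) bundle has norm at most $Ke^{-\lambda t}$ for $t\ge0$. We use three standard facts.

\begin{enumerate}[label=(F\arabic*)]
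\item A normally attracting manifold $\cN$ is asymptotically stable. Every vector field sufficiently $C^r$-close to the given one near $\cN$ has a normally attracting manifold that is $C^r$-close to $\cN$ and is the largest invariant set in a fixed neighborhood of $\cN$. The same holds for diffeomorphisms, with integer $t$~\cite{fenichel71,HPS}.

\item If $\cN$ lies in a locally invariant manifold $\mathcal S$, the linearized normal dynamics are block triangular. They contract at every rate smaller than both the contraction rate normal to $\cN$ inside $\mathcal S$ and the contraction rate normal to $\mathcal S$.

\item Consider a smooth system $\dot a=F(a,b)$, $\eps\dot b=F'(a,b)$, with a smooth branch $F'(a,b_*(a))=0$ on which $\partial_bF'$ is Hurwitz. If $\cN$ is normally attracting for $\dot a=F(a,b_*(a))$, then for small $\eps>0$ the full system has a normally attracting manifold, which converges in $C^r$ to the graph of $b_*$ over $\cN$ as $\eps\to0$. This is the slow-manifold theorem~\cite{fenichel79} combined with (F1) and (F2).
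\end{enumerate}

Let $X$ be a smooth vector field on a compact manifold $M$, and let $\varpi$ be a smooth map from an open part of the state space to $M$. A system \emph{realizes $(M,X)$ through $\varpi$ with accuracy $\eta$} if it has a normally attracting manifold $\cN$ such that $\varpi|_\cN$ is a $C^r$ diffeomorphism onto $M$ that carries the dynamics to a vector field at $C^r$ distance less than $\eta$ from $X$. If $F$ is the vector field of the system, the transported field is $(D\varpi\,F)\circ(\varpi|_\cN)^{-1}$. Hence realization is preserved by the perturbations in (F1), and by those in (F3) when $\varpi$ depends only on the slow variables.

\subsection{Problem Setup}

We consider the plant and controller
\begin{equation}
\label{eq:loop}
P:\ \begin{cases}
\dot x_1=\gamma(u-x_1),\\
\dot x_j=\gamma(x_{j-1}-x_j),\quad 2\le j\le n,\\
y=c_1x_1+\dots+c_nx_n,
\end{cases}
\qquad\qquad
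C:\ \begin{cases}
\dot z=g(z,v),\\
w=k(z),
\end{cases}
\end{equation}
connected by $u=w$ and $v=y$. Here $\gamma>0$, $c_j\ge0$, and $G:=\sum_jc_j>0$.

Recall from~\cite{pipo} that a positive plant is PIPO if inputs that stay large enough eventually keep the output above any given level, uniformly in the initial state. A positive controller is PITO if such inputs eventually keep its output below any given level, after a time that depends on the initial state only through the initial output. The plant in~\eqref{eq:loop} is monotone and stable, with characteristic $u\mapsto Gu$, so it is PIPO by~\cite[Lemma~1]{pipo}. Our hypothesis on the controller is local.

\begin{assumption}[Nonlinear integral action]
\label{ass:int}
There are $\bar v,\bar w>0$ and a smooth curve $z_*(w)$ in the open positive orthant, defined for $w$ near $\bar w$, such that $g$ and $k$ are smooth near $(z_*(\bar w),\bar v)$ and the following hold.
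\begin{enumerate}[label=(\alph*)]
\item $g(z_*(w),\bar v)=0$ and $k(z_*(w))=w$. The matrix $\partial_zg(z_*(w),\bar v)$ has a simple zero eigenvalue, and its other eigenvalues have negative real parts.
\item Write the transfer function of the linearization at $(z_*(w),\bar v)$ as $-\kappa(w)/s+O(1)$ for $s\to0$. Then the integral gain $\kappa$ satisfies $\kappa(\bar w)>0$ and $\kappa'(\bar w)\ne0$.
\end{enumerate}
\end{assumption}

We always take $G=\bar v/\bar w$. The loop then has the \emph{regulated equilibrium} $z=z_*(\bar w)$, $x_1=\dots=x_n=\bar w$. The controller, the rate $\gamma$, and the steady-state characteristic of the plant are thus all fixed in advance.

\section{On the dynamics of the closed loop}
\label{sec:main}

Informally, we call a controller universal if any flow can be made to appear as the slow modulation of an oscillation of the loop. The following definition makes this precise.

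\begin{definition}[Cascade universality]
\label{def:univ}
The controller is cascade universal at $\bar w$ if, for every $\gamma>0$, every smooth vector field $X$ on a compact manifold $M$, and every $\eta\in(0,1)$, there are $n$ and $c_1,\dots,c_n\ge0$ with sum $\bar v/\bar w$ for which~\eqref{eq:loop} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The regulated equilibrium is locally exponentially stable.
\item There is a normally attracting manifold $\cN$ in the open positive orthant, within distance $\eta$ of this equilibrium, and a $C^r$ diffeomorphism $(p,\theta):\cN\to M\times S^1$ in which the dynamics are
\begin{equation}
\label{eq:target}
\dot p=\eps\big(X(p)+Y_1(p,\theta)\big),\qquad
\dot\theta=\delta+\eps Y_2(p,\theta),\qquad
\|(Y_1,Y_2)\|_{C^r}<\eta,
\end{equation}
for some $\eps,\delta>0$ such that $\delta/\eps$ is an integer multiple of $2\pi$.
\end{enumerate}
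\end{definition}

We will show that Assumption~\ref{ass:int} implies this property. The plant will be tuned so that the loop has many weakly damped modes, with frequencies proportional to the elements of a finite set $\Omega$ of positive integers. The controller mixes these modes, and their complex amplitudes approximately obey a system of the form
\begin{equation}
\label{eq:triad}
\dot a_\omega=\nu_\omega a_\omega+\rho_\omega(a*a)_\omega\quad(\omega\in\Omega),
\qquad
(a*a)_\omega:=\sum_{\substack{\omega',\omega''\in\pm\Omega\\ \omega'+\omega''=\omega}}a_{\omega'}a_{\omega''},
\qquad a_{-\omega}:=\overline{a_\omega}.
\end{equation}
We call~\eqref{eq:triad} a \emph{triad system} if $\re\nu_\omega<0$ and $\rho_\omega\in\mathbb C\setminus\{0\}$ for all $\omega$. It commutes with the rotations $(\mathcal R_\phi a)_\omega=e^{i\omega\phi}a_\omega$. We first prove that triad systems realize every flow, and then that every triad system can be approximated in the loop.

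\subsection{Arbitrary flows in triad systems}

The first ingredient is a network with primary nodes $m_j$ $(1\le j\le d)$, hidden nodes $h_l$ $(d<l\le d')$, and links $e^\pm_{jl}$. All variables are complex, and each node has an input $f_j$ or $f_l$:
\begin{equation}
\label{eq:net}
\begin{aligned}
\dot m_j&=-m_j+\Lambda\Big[f_j+\sum_l\big(e^+_{jl}\overline{h_l}+\overline{e^-_{jl}}\,h_l\big)\Big],
&\qquad \eps_2\dot e^+_{jl}&=-e^+_{jl}+L^+_{jl}h_lm_j,\\
\eps_1\dot h_l&=-(1+i\beta_l)h_l+\Big[f_l-i\sum_j\big(e^+_{jl}\overline{m_j}-e^-_{jl}m_j\big)\Big],
&\qquad \eps_2\dot e^-_{jl}&=-e^-_{jl}+L^-_{jl}h_l\overline{m_j}.
\end{aligned}
\end{equation}
Having two links per pair lets us set the influence of $h_l$ on $m_j$ independently of the influence of $m_j$ on $h_l$.

\begin{lemma}[The driven network]
\label{lem:net}
For every $(M,X)$ and $\eta>0$ there are $d,d'$, positive $\Lambda,\eps_1,\eps_2$, real $\beta_l$, and nonzero real $L^\pm_{jl}$ such that~\eqref{eq:net}, with all inputs equal to $1$, realizes $(M,X)$ with accuracy $\eta$ through a map $\varpi_0$ that depends only on $(|m_1|,\dots,|m_d|)$.
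\end{lemma}

\begin{proof}
Embed $M$ in $(0,\infty)^d$, and let $\Pi$ be the nearest-point projection onto $M$ from a tubular neighborhood $\mathcal U\subset(0,\infty)^d$. Set $\varpi_0:=\Pi(|m_1|,\dots,|m_d|)$. For $p\in\mathcal U$, define
\[
\widetilde X(p):=X(\Pi(p))-\Lambda\big(p-\Pi(p)\big),\qquad
\Gamma_j(p_1^2,\dots,p_d^2):=\frac{\widetilde X_j(p)-\Lambda}{p_j},
\]
and consider, near $M$ in $\mathbb C^d$, the system
\begin{equation}
\label{eq:ideal}
\dot m_j=\Lambda+m_j\Gamma_j(|m_1|^2,\dots,|m_d|^2).
\end{equation}
The real set $\mathcal U$ is locally invariant and carries the field $\widetilde X$. Hence $M$ is invariant and carries $X$, whose growth rates do not depend on $\Lambda$. Inside $\mathcal U$, directions normal to $M$ contract at rate at least $\Lambda-O(1)$. Normal to $\mathcal U$ we have $\frac{d}{dt}\im m_j=\Gamma_j\im m_j$, and $\Gamma_j=(X_j(p)-\Lambda)/p_j$ on $M$. By (F2), $M$ is normally attracting for large $\Lambda$. Fix such a $\Lambda$.

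On a compact neighborhood of $\{(p_1^2,\dots,p_d^2):p\in M\}$, each $\Gamma_j+1$ is a $C^r$ limit of trigonometric polynomials. Moreover,
\[
\cos t=\frac e\pi\int_{\R}\frac{\cos\beta}{1+(t+\beta)^2}\,d\beta,
\]
and truncated Riemann sums approximate this integral in $C^r$ on compact sets of $t$. By (F1), system~\eqref{eq:ideal} therefore still realizes $(M,X)$ with accuracy $\eta$ after each $\Gamma_j$ is replaced by a suitable finite sum with real parameters,
\begin{equation}
\label{eq:nn}
-1+\sum_l\frac{V_{jl}}{1+\big(\beta_l+\sum_{j'}W_{j'l}|m_{j'}|^2\big)^2}.
\end{equation}
Put $L^\pm_{jl}:=\frac12(V_{jl}/\Lambda\pm W_{jl})$. After a small change of the $V_{jl}$, these numbers are nonzero.

Setting $\eps_2=0$ in~\eqref{eq:net} gives
\[
\dot m_j=\Lambda+m_j\Big(-1+\sum_lV_{jl}|h_l|^2\Big),\qquad
\eps_1\dot h_l=1-h_l\Big(1+i\beta_l+i\sum_jW_{jl}|m_j|^2\Big).
\]
Setting $\eps_1=0$ then gives~\eqref{eq:ideal} with~\eqref{eq:nn} in place of $\Gamma_j$. In both reductions, all eigenvalues of the fast Jacobian have real part $-1$. We apply (F3) twice, choosing first $\eps_1$ and then $\eps_2$.
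\end{proof}

A triad system has no inputs, and all its modes are damped. The second ingredient is an autonomous clock that will supply the inputs with locked phases. For an integer $b_1\ge2$, consider
\begin{equation}
\label{eq:clock}
\dot q_0=\frac{-q_0+q_1\overline{q_0}}{1+2i},\qquad
\eps_1'\dot q_1=-q_1+(1+2i)q_0^2-2iq_2\overline{q_1},\qquad
\eps_2'\dot q_b=-q_b+q_{b-1}^2\quad(2\le b\le b_1).
\end{equation}

\begin{lemma}[The clock]
\label{lem:clock}
For suitable $\eps_1',\eps_2'>0$, the circle $\{q_b=e^{i2^b\theta}\ \forall b:\ \theta\in S^1\}$ consists of equilibria of~\eqref{eq:clock} and is normally attracting.
\end{lemma}

\begin{proof}
Substitution shows that these points are equilibria. By rotational symmetry, it is enough to show that the Jacobian at one of them has a simple zero eigenvalue and that its other eigenvalues have negative real parts.

The variables $q_b$ with $b\ge2$ have a triangular Hurwitz Jacobian. Eliminating them gives $q_2=q_1^2$ and
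\[
\eps_1'\dot q_1=(1+2i)q_0^2-(1+2iI)q_1,\qquad I:=|q_1|^2.
\]
The real Jacobian of the right-hand side with respect to $q_1$ has trace $-2$ and determinant $1+12I^2$, so it is Hurwitz. Eliminating $q_1$ gives
\[
I(1+4I^2)=5|q_0|^4,\qquad
\dot q_0=q_0\Big(\frac{|q_0|^2}{1+2iI}-\frac1{1+2i}\Big),\qquad
\frac{d}{dt}\ln|q_0|=\sqrt{\frac{I}{5(1+4I^2)}}-\frac15 .
\]
Here $I$ has positive derivative with respect to $|q_0|$, and $I=1$ when $|q_0|=1$. The last expression vanishes at $I=1$ and has negative derivative there. The reduced Jacobian thus has one zero and one negative eigenvalue.

In a singular perturbation of this type, the slow eigenvalues converge to those of the reduced system, and the fast eigenvalues have negative real parts. Choose first $\eps_1'$ and then $\eps_2'$ small. All eigenvalues but one then have negative real parts, and the remaining one is zero because of the circle of equilibria.
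\end{proof}

The convolution in~\eqref{eq:triad} includes every resonant interaction, wanted or not. We now select frequencies and amplitude scales for which only those of~\eqref{eq:net} and~\eqref{eq:clock} matter.

\begin{lemma}[Universality of triad systems]
\label{lem:triad}
For every $(M,X)$ and $\eta>0$, some triad system realizes $(M\times S^1,(X,0))$ with accuracy $\eta$, through a map $\varpi$ satisfying $\varpi(\mathcal R_\phi a)=\varpi(a)+(0,\phi)$.
\end{lemma}

\begin{proof}
\emph{First, we connect the clock to the network.} Take the network of Lemma~\ref{lem:net} and the clock with $b_1=3d'+2$. For each node index $j\in\{1,\dots,d'\}$, primary or hidden, set
\[
f_j:=q_{3j}q_{3j+2},\qquad \omega_j:=2^{3j}+2^{3j+2}=5\cdot8^j .
\]
On the circle of Lemma~\ref{lem:clock}, $\theta$ is constant and $f_j=e^{i\omega_j\theta}$. Dividing $m_j$, $h_l$, and $e^\pm_{jl}$ by $e^{i\omega_j\theta}$, $e^{i\omega_l\theta}$, and $e^{i(\omega_l\pm\omega_j)\theta}$, respectively, recovers the network with unit inputs. Over this circle, the dynamics are therefore the product of that network and a stationary circle. Multiply the vector field of the clock by a large constant. By (F2), the connected system realizes $(M\times S^1,(X,0))$ with accuracy $\eta$ through $\varpi:=(\varpi_0,\arg q_0)$.

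\emph{Next, we list the resonances.} Let $\Omega$ consist of the clock frequencies $2^b$ $(0\le b\le b_1)$, the node frequencies $\omega_j$ $(1\le j\le d')$, and the link frequencies $\omega_l\pm\omega_j$ $(j\le d<l)$. We claim that the only relations $\omega'+\omega''=\omega$ in $\Omega$ are
\begin{equation}
\label{eq:res}
2^b+2^b=2^{b+1},\qquad 2^{3j}+2^{3j+2}=\omega_j,\qquad
\omega_j+\omega_l=(\omega_l+\omega_j),\qquad \omega_j+(\omega_l-\omega_j)=\omega_l .
\end{equation}
Count the clock frequencies in a relation, with multiplicity. If there are three, the relation is of the first type. There cannot be exactly one, since nodes and links are multiples of $5$.

If there are two, the remaining frequency has odd part $2^b\pm1$ for some $b\ge1$. The odd part of a link is $5(8^{l-j}\pm1)$, which is at least $35$ and is congruent to $\pm5$ modulo $8$, so it is not of this form. The odd part of a node is $5$, whose only such representation is $2^2+1$. This gives the second type.

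If there are none, divide by $5$. The relation becomes a vanishing integer combination of $8^1,\dots,8^{d'}$ with coefficients of absolute value at most $3$, so all coefficients vanish. Assign to each frequency the parities of its numbers of primary and hidden terms. This gives $(1,0)$ for a primary node, $(0,1)$ for a hidden node, and $(1,1)$ for a link. Three nonzero elements of $(\mathbb Z/2)^2$ with zero sum are distinct. The relation thus contains one frequency of each kind and is of the third or fourth type. The same divisibility and base-$8$ arguments show that the listed frequencies are distinct.

\emph{Finally, we scale the amplitudes.} For small $\eps_3,\eps_4>0$, let
\[
\sigma_0=\sigma_1=1,\qquad \sigma_2=\frac{-i}{1+2i},\qquad \sigma_b=\eps_3^{\,b}\quad(b\ge3),\qquad F_j:=\sigma_{3j}\sigma_{3j+2}>0,
\]
and substitute
\[
a_{2^b}=\sigma_bq_b,\qquad
a_{\omega_j}=\frac{i\eps_4}{F_j}m_j,\qquad
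a_{\omega_l}=\frac{\eps_4}{F_l}h_l,\qquad
a_{\omega_l\pm\omega_j}=\frac{F_jF_l}{\eps_4}e^\pm_{jl}
\qquad(j\le d<l).
\]
By~\eqref{eq:res}, $(a*a)_{\omega_j}/2F_j$ and $(a*a)_{\omega_l}/2F_l$ are exactly the two square brackets in~\eqref{eq:net}. The convolutions at $\omega_l+\omega_j$ and $\omega_l-\omega_j$ are nonzero constant multiples of $h_lm_j$ and $h_l\overline{m_j}$. For the clock,
\[
(a*a)_1=2q_1\overline{q_0},\qquad
(a*a)_2=\frac{(1+2i)q_0^2-2iq_2\overline{q_1}}{1+2i},\qquad
(a*a)_{2^b}=\sigma_{b-1}^2\big(q_{b-1}^2+E_b\big)\quad(b\ge2).
\]
The error $E_b$ has at most two terms. One is $q_{b+1}\overline{q_b}$, with coefficient $2\sigma_{b+1}\overline{\sigma_b}/\sigma_{b-1}^2=O(\eps_3^3)$. The other comes from the second type in~\eqref{eq:res}, and its coefficient is $O(\eps_4)$ for fixed $\eps_3$.

Let $\nu_\omega$ be the linear coefficient of the corresponding equation of the connected system; its real part is negative. Choose $\rho_\omega\neq0$ to match the constant factor of its quadratic term. In the scaled variables, \eqref{eq:triad} then equals the connected system, except that $q_{b-1}^2$ is replaced by $q_{b-1}^2+E_b$. Taking first $\eps_3$ and then $\eps_4$ small, we conclude by (F1). The rotation $\mathcal R_\phi$ preserves each $|m_j|$ and adds $\phi$ to $\arg q_0$.
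\end{proof}

\subsection{Triad systems in the closed loop}

At low frequencies the integrator has high gain, so slow closed-loop poles lie near zeros of the plant. We will see that the coefficients $\rho_\omega$ are determined by the slopes of the plant's transfer function at those zeros. The next lemma shows that positivity is no obstacle to prescribing these slopes, up to a common positive factor.

\begin{lemma}[Positive interpolation]
\label{lem:interp}
Let $\Omega$ be a finite nonempty set of positive integers, let $\psi_\omega\in\mathbb C\setminus\{0\}$ for $\omega\in\Omega$, and let $\phi_0,\eta'>0$. There are $K>0$ and a polynomial $\Phi$ with nonnegative coefficients such that, with $\Psi(s):=\Phi(1/(1+s))$:
\begin{enumerate}[label=(\alph*)]
\item the coefficients of degrees $0,\dots,2|\Omega|$ are positive, $\Phi(1)=1$, and $\Phi(0)<\phi_0$;
\item the zeros of $\Psi$ in $\re s\ge-3/4$ are exactly $\pm i\omega$, $\omega\in\Omega$, and they are simple;
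\item $|\Psi'(i\omega)/K-\psi_\omega|<\eta'$ for every $\omega\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
P\'olya's theorem~\cite{polya} implies that a real polynomial that is positive on $[0,\infty)$ has only positive coefficients after multiplication by a sufficiently high power of $1+\tau$. Hence, for some $N$, all coefficients of
\[
S(\tau):=(1+\tau)^N\prod_{\omega\in\Omega}\big((1-\tau)^2+\omega^2\tau^2\big)
\]
are positive. The function $\Psi_0(s):=S(1/(1+s))=(2+s)^N(1+s)^{-N-2|\Omega|}\prod_\omega(s^2+\omega^2)$ satisfies (b).

The points $\tau_\omega:=1/(1+i\omega)$, $\omega\in\pm\Omega$, are distinct and come in conjugate pairs. There is therefore a real polynomial $Q_0$ of degree less than $2|\Omega|$ with $e^{Q_0(\tau_\omega)}=\psi_\omega/\Psi_0'(i\omega)$ for $\omega\in\Omega$. Put $Q:=Q_0+K_0S$, which has the same values at these points. For large $K_0$, the coefficients of $Q$ are positive and $e^{Q(0)-Q(1)}<\phi_0$, because $S(1)>S(0)$.

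Let $\mathcal E$ be a Taylor polynomial of the exponential at zero, and define
\[
\Phi:=K\,S\cdot(\mathcal E\circ Q),\qquad K:=\frac1{S(1)\,\mathcal E(Q(1))}.
\]
As its degree grows, $\mathcal E$ converges to the exponential uniformly on the compact set $Q(\{|\tau|\le4\})$, and so eventually has no zeros there. Since $|1/(1+s)|\le4$ for $\re s\ge-3/4$, all three claims follow.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
For every $r\ge1$, a controller that satisfies Assumption~\ref{ass:int} is cascade universal at $\bar w$.
\end{theorem}

\begin{proof}
Fix $\gamma$, $(M,X)$, and $\eta$, and take $\Omega,\nu_\omega,\rho_\omega,\varpi$ from Lemma~\ref{lem:triad}. We write $\kappa,\kappa'$ for $\kappa(\bar w),\kappa'(\bar w)$, and $\tilde v:=v-\bar v$. We will choose a polynomial $\Phi$, then $\delta$, and finally $\eps$.

\emph{Step 1: coordinates for the controller.} Use $w$ as one local coordinate, and choose the remaining coordinates $\chi$ to vanish on the curve $z_*$. (If $z$ is scalar, $\chi$ is absent.) Since the curve consists of equilibria,
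\[
\dot w=A_0(w)\chi+B_0(w)\tilde v+O_2,\qquad \dot\chi=A(w)\chi+B(w)\tilde v+O_2,
\]
where $O_2$ denotes smooth terms of order $|\chi|^2+\tilde v^2$. By Assumption~\ref{ass:int}, $A(w)$ is Hurwitz and $\kappa(w)=(A_0A^{-1}B-B_0)(w)$. Replace the coordinate $w$ by
\[
\xi:=\int_{\bar w}^w\frac{dw'}{\kappa(w')}-\frac{A_0(w)A(w)^{-1}\chi}{\kappa(w)}.
\]
Then $\dot\xi=-\tilde v+O_2$, and $dw/d\xi=\kappa(w)$ on $\{\chi=0\}$. Thus, with $A:=A(\bar w)$, $B:=B(\bar w)$, and a constant row vector $D$,
\begin{equation}
\label{eq:nf}
\dot\xi=-\tilde v+R_1,\qquad
\dot\chi=A\chi+B\tilde v+R_2,\qquad
w-\bar w=\kappa\xi+D\chi+\tfrac12\kappa\kappa'\xi^2+R_3 .
\end{equation}
The $R_j$ are smooth functions of $(\xi,\chi,\tilde v)$ with no constant or linear terms. The quadratic part of $R_1$ involves only $(\chi,\tilde v)$, and those of $R_2$ and $R_3$ contain no $\xi^2$ term. Denote the linear part of the output by $\tilde w:=\kappa\xi+D\chi$. The transfer function of the linearization is
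\[
\widehat C(s)=-\frac\kappa s+D(s-A)^{-1}B.
\]

\emph{Step 2: construction of the plant.} Put $\zeta(s):=\gamma/(s+\gamma)$, so that the plant has transfer function $\widehat P=\sum_jc_j\zeta^j$. The function
\[
U(s):=-G\,s\,\widehat C(s)\,\zeta(s)
\]
is analytic and bounded on a half-plane $\re s\ge-s_0$ with $s_0>0$, and $U(0)=G\kappa>0$. Hence there is $\phi_0>0$ such that
\begin{equation}
\label{eq:lowgain}
s+\phi U(s)\ne0\qquad\text{whenever }\re s\ge0\text{ and }0<\phi<\phi_0 .
\end{equation}
Indeed, a root would satisfy $|s|\le\phi\sup|U|$, and then $\re s=-\phi\re U(s)<0$ for small $\phi$. Take $\Phi$, $\Psi$, and $K$ from Lemma~\ref{lem:interp}, with this $\phi_0$ and with
\begin{equation}
\label{eq:psi}
\psi_\omega:=\frac{i\omega\kappa'}{2G\kappa^2\rho_\omega}\neq0.
\end{equation}
The tolerance $\eta'$ is specified in Step~4 and depends only on the triad system and the $\psi_\omega$.

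A slow stage is a positive mixture of chains of the given stages. For $0<\delta<\gamma$,
\[
\frac{\delta}{s+\delta}=\sum_{j\ge1}\frac\delta\gamma\Big(1-\frac\delta\gamma\Big)^{j-1}\zeta(s)^j,
\]
uniformly on $\re s\ge-3\delta/4$. Truncating and normalizing, we obtain a polynomial $T_\delta$ with nonnegative coefficients and $T_\delta(1)=1$, such that $\tau_\delta(s):=T_\delta(\zeta(s))$ satisfies
\begin{equation}
\label{eq:tau}
\Big|\tau_\delta(s)-\frac\delta{s+\delta}\Big|\le\delta\qquad\text{for }\re s\ge-3\delta/4.
\end{equation}
The desired poles are $\lambda_\omega:=i\delta\omega+\eps\nu_\omega$ and $\lambda_{-\omega}:=\overline{\lambda_\omega}$, for $\omega\in\Omega$. Let $\Phi_{\delta,\eps}$ be $\Phi$ plus the real polynomial of degree at most $2|\Omega|$ determined by
\[
\Phi_{\delta,\eps}(1)=1,\qquad
\Phi_{\delta,\eps}\big(\tau_\delta(\lambda_\omega)\big)=-\frac{\lambda_\omega}{U(\lambda_\omega)}\qquad(\omega\in\pm\Omega).
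\]
For $\eps=0$ and $\delta\to0$, the interpolation points converge to the distinct points $1$ and $1/(1+i\omega)$, and the prescribed values converge to the values of $\Phi$ there. So the correction exists and tends to zero. By Lemma~\ref{lem:interp}(a), $\Phi_{\delta,\eps}$ has nonnegative coefficients for small $\delta$ and then small $|\eps|$. Define the plant by
\[
\sum_{j=1}^nc_j\zeta^j:=G\,\zeta\,\Phi_{\delta,\eps}\big(T_\delta(\zeta)\big).
\]
The weights are nonnegative, sum to $G$, and depend smoothly on $\eps$. The length $n$ can be taken independent of $\eps$.

\emph{Step 3: the spectrum.} The Jacobian $J$ of the loop at the regulated equilibrium has characteristic polynomial $(s+\gamma)^n\det(s-A)\,\Delta(s)$, where
\[
\Delta(s):=s\big(1-\widehat C(s)\widehat P(s)\big)=s+U(s)\,\Phi_{\delta,\eps}(\tau_\delta(s)).
\]
By construction, $\Delta(\lambda_\omega)=0$. We claim that, for $\eps=0$ and small $\delta$, these zeros are simple and there are no others in $\re s\ge-\delta/2$.

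In this half-plane $\Delta(s)-s$ is bounded uniformly in $\delta$, and hence so are the zeros. Suppose that, along a sequence $\delta\to0$, there are zeros $s_\delta$ in it with $|s_\delta|/\delta\to\infty$. Then $\tau_\delta(s_\delta)\to0$ by~\eqref{eq:tau}. A limit point $s$ satisfies $\re s\ge0$ and $s+\Phi(0)U(s)=0$, contradicting~\eqref{eq:lowgain}. All zeros in the half-plane are therefore $O(\delta)$. Also,
\begin{equation}
\label{eq:limit}
\Delta(\delta s)\to G\kappa\,\Psi(s)\qquad\text{as }\delta\to0,
\end{equation}
locally uniformly on $\re s>-3/4$. The claim follows from Lemma~\ref{lem:interp}(b) and Hurwitz's theorem.

Consequently, for small $\delta$ and then small $\eps$, the $\lambda_\omega$ are simple eigenvalues of $J$, and all other eigenvalues have real part less than $-\delta/2$. Since $\re\nu_\omega<0$, property (i) of Definition~\ref{def:univ} holds for small $\eps>0$.

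\emph{Step 4: the quadratic terms.} An eigenvector for $\lambda_\omega$ has $\tilde w\ne0$. Otherwise its plant component would vanish, and then so would $\tilde v$, $\chi$, and $\xi$. Normalize it by $\tilde w=1$, and let $a_\omega$ be the corresponding spectral coordinate of the deviation from equilibrium.

Regard $R_1$, $R_2$, and $R_4:=\frac12\kappa\kappa'\xi^2+R_3$ as inputs to the linearized loop, with $R_4$ added to the plant input. Their transfer functions to $\tilde w$ are given by
\[
\tilde w=\frac{s}{\Delta(s)}\Big[\frac\kappa sR_1+D(s-A)^{-1}R_2+\widehat C(s)\widehat P(s)R_4\Big].
\]
The residue of $(s-J)^{-1}$ at $\lambda_\omega$ is the spectral projection, and $\widehat C\widehat P=1$ there. Taking residues gives the exact equation
\begin{equation}
\label{eq:modal}
\dot a_\omega=\lambda_\omega a_\omega+\frac{\lambda_\omega}{\Delta'(\lambda_\omega)}
\Big[\frac{\kappa}{\lambda_\omega}R_1+D(\lambda_\omega-A)^{-1}R_2+\tfrac12\kappa\kappa'\xi^2+R_3\Big].
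\end{equation}
Let $\eps=0$. On each normalized eigenvector,
\[
\tilde v=1/\widehat C(\lambda_\omega)=O(\delta),\qquad
\chi=(\lambda_\omega-A)^{-1}B\tilde v=O(\delta),\qquad
\xi=1/\kappa+O(\delta).
\]
These estimates involve only the controller and $\Omega$, so they are unaffected by the growth of $n$ as $\delta\to0$. On the span of the eigenvectors, the quadratic part of $R_1$ has coefficients $O(\delta^2)$, and those of $R_2$ and $R_3$ have coefficients $O(\delta)$. The quadratic part of the bracket in~\eqref{eq:modal} is thus
\[
\sum_{\omega',\omega''\in\pm\Omega}\Big(\frac{\kappa'}{2\kappa}+O(\delta)\Big)a_{\omega'}a_{\omega''}.
\]
Differentiating~\eqref{eq:limit} gives
\[
\frac{\lambda_\omega}{\Delta'(\lambda_\omega)}=\frac{i\omega\delta^2}{G\kappa\Psi'(i\omega)}\,(1+o(1)).
\]
By~\eqref{eq:psi}, the quadratic part of~\eqref{eq:modal} on this span is
\[
\frac{\delta^2}K\sum_{\omega',\omega''}\rho_{\omega\omega'\omega''}a_{\omega'}a_{\omega''},
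\qquad
\lim_{\delta\to0}\rho_{\omega\omega'\omega''}=\rho_\omega\frac{K\psi_\omega}{\Psi'(i\omega)}.
\]
By Lemma~\ref{lem:interp}(c) and (F1), we can take $\eta'$ and then $\delta$ so small that the vector field
\[
F_\omega(a):=\nu_\omega a_\omega+\sum_{\omega'+\omega''=\omega}\rho_{\omega\omega'\omega''}a_{\omega'}a_{\omega''}
\]
realizes $(M\times S^1,(X,0))$ through $\varpi$ with accuracy $\eta$, on a manifold $\cN_0$. From now on, $\delta$ and $n$ are fixed.

\emph{Step 5: averaging.} Append the equation $\dot\eps=0$, and take a local center manifold of class $C^{r+3}$ at the equilibrium with $\eps=0$~\cite{carr}. It is a graph over $(a,\eps)$, on which the remaining spectral coordinates are $O(|a|^2+\eps^2)$. Substituting $a=\eps K\delta^{-2}\tilde a$ in the reduced equation gives
\[
\dot{\tilde a}_\omega=i\delta\omega\tilde a_\omega+\eps\Big(\nu_\omega\tilde a_\omega+\sum_{\omega',\omega''}\rho_{\omega\omega'\omega''}\tilde a_{\omega'}\tilde a_{\omega''}\Big)+O(\eps^2).
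\]
Here and below, remainders are measured in $C^r$ on a fixed large ball. The near-identity change of variables
\[
\tilde a_\omega=\hat a_\omega+\eps\sum_{\omega'+\omega''\ne\omega}\frac{\rho_{\omega\omega'\omega''}}{i\delta(\omega'+\omega''-\omega)}\hat a_{\omega'}\hat a_{\omega''}
\]
removes the nonresonant terms and yields
\begin{equation}
\label{eq:avg}
\dot{\hat a}_\omega=i\delta\omega\hat a_\omega+\eps F_\omega(\hat a)+O(\eps^2).
\end{equation}
The field $F$ commutes with rotations. In the slow time $\eps t$, the variable $\mathcal R_{-\delta t}\hat a$ therefore follows $F$ plus a time-dependent term that is uniformly $O(\eps)$. Take $\eps=\delta/(2\pi N)$ with $N$ a large integer, so that $\mathcal R_{\delta/\eps}$ is the identity. Near $\cN_0$, the time-$1/\eps$ map of~\eqref{eq:avg} then converges in $C^r$ to the time-one map of $F$.

By (F1), this map has a normally attracting manifold $\cN_\eps$ that converges to $\cN_0$ in $C^r$. Its image under the flow of~\eqref{eq:avg} for a sufficiently short positive or negative time is invariant under the same map and lies in the neighborhood given by (F1). That image is therefore contained in $\cN_\eps$, so $\cN_\eps$ is invariant under the flow.

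Since $\varpi(\mathcal R_\phi a)=\varpi(a)+(0,\phi)$, the derivative of $\varpi$ sends the first term of~\eqref{eq:avg} exactly to $(0,\delta)$. The coordinates $(p,\theta):=\varpi(\hat a)$ on $\cN_\eps$ thus satisfy~\eqref{eq:target} for large $N$.

In the original variables, $\cN_\eps$ lies within $O(\eps)$ of the equilibrium, and hence in the open orthant. Its tangential rates are $O(\eps)$, whereas directions normal to the center manifold contract at rate at least $\delta/4$ for small $\eps$. By (F2), it is normally attracting for the full loop. This proves (ii).
\end{proof}

One can read the proof as a frequency-multiplexing scheme. The linear plant lets many weakly damped carriers share the scalar control signal, and the one nonlinearity of the controller multiplies all pairs of them at once. The arithmetic of $\Omega$ decides which products accumulate over time, and so plays the role of a wiring diagram. Specific choices of $(M,X)$ give the following consequences.

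\begin{corollary}[Multistability and chaos]
\label{cor:chaos}
Suppose that Assumption~\ref{ass:int} holds, and let $\gamma>0$ and $N\ge1$. Each of the following occurs, together with an exponentially stable regulated equilibrium, for some plant of the form~\eqref{eq:loop}:
\begin{enumerate}[label=(\alph*)]
\item at least $N$ exponentially stable periodic orbits;
\item a normally attracting invariant torus of dimension $N$;
\item a normally attracting manifold on which the flow has positive topological entropy and uniformly expands an $N$-dimensional invariant subbundle.
\end{enumerate}
Each behavior persists under sufficiently small $C^1$ perturbations of the closed-loop vector field.
\end{corollary}

\begin{proof}
Take $r=1$. For (a), let $M$ consist of $N$ points. Then $\cN$ is a union of $N$ normally attracting circles, on which $\dot\theta>0$. For (b), let $M$ be a torus of dimension $N-1$.

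For (c), let $X$ generate the suspension of a hyperbolic toral automorphism with $N$ expanding directions. For small $\eta$, the time-$1/\eps$ map of~\eqref{eq:target} is $C^1$-close to the product of the time-one map of $X$ and the identity of $S^1$. It therefore preserves and expands a narrow cone field around the unstable bundle, which gives the subbundle. A fixed iterate maps every $N$-disk of a fixed small radius tangent to the cones over two uniformly separated disks of the same kind. Repeating this $j$ times produces $2^j$ separated orbit segments, so the entropy is positive.

Persistence follows from (F1) and the openness of the cone conditions.
\end{proof}

\begin{remark}
Some nonlinearity in the controller is necessary, since a linear loop with a stable equilibrium has no other compact invariant set. The circle in Definition~\ref{def:univ} cannot be omitted either. The loops of Sections~\ref{sec:aic} and~\ref{sec:nII} have only one positive equilibrium, so they cannot directly realize a field with two hyperbolic zeros.
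\end{remark}

\section{Sufficient conditions for nonlinear integral action}
\label{sec:examples}

We first show that the condition $\kappa'\ne0$ is often forced by positivity. We then turn to the two PITO controllers of~\cite{pipo}.

\subsection{Positivity and the integral gain}

\begin{lemma}[Positivity forces a nonconstant gain]
\label{lem:pos}
Let $g$ and $k$ be smooth on neighborhoods of the closed orthants, and suppose that nonnegative initial states and inputs produce nonnegative outputs. Suppose that Assumption~\ref{ass:int}(a) holds, with $\bar v>0$, along a smooth curve $z_*(w)$, $0\le w\le w_1$. If $z_*(w)$ is in the open orthant and $\kappa(w)>0$ for $0<w\le w_1$, then the controller is cascade universal at some $\bar w\in(0,w_1)$.
\end{lemma}

\begin{proof}
Start the controller at $z_*(0)$ with the constant input $\bar v+a$, and call the output $w(t,a)$. For each $t$ and all small $a$ of either sign, $w(t,a)\ge0=w(t,0)$. Hence $\partial_aw(t,0)=0$. This derivative is the step response of the linearization at $z_*(0)$, so $\kappa(0)=0$. The function $\kappa$ is smooth because the zero eigenvalue is simple, and $\kappa(w_1)>0$. The mean value theorem gives $\bar w\in(0,w_1)$ with $\kappa'(\bar w)>0$, and Theorem~\ref{thm:main} applies.
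\end{proof}

\subsection{Universality and the Antithetic Integral Controller}
\label{sec:aic}

The AIC with rate constants $\alpha_1,\dots,\alpha_4>0$ is
\begin{equation}
\label{eq:aic}
\dot z_1=\alpha_1-\alpha_2z_1z_2,\qquad \dot z_2=\alpha_3v-\alpha_4z_1z_2,\qquad w=z_1 .
\end{equation}
Its curve of equilibria escapes to infinity as $w\to0$, so Lemma~\ref{lem:pos} does not apply, and we compute the gain directly.

\begin{corollary}[Universality of the AIC]
\label{cor:aic}
For all positive rate constants, the controller~\eqref{eq:aic} satisfies Assumption~\ref{ass:int} and is cascade universal at every $\bar w>0$. Each resulting loop has a unique equilibrium in the nonnegative orthant, and all its nonnegative solutions are bounded.
\end{corollary}

\begin{proof}
Take $\bar v=\alpha_1\alpha_4/(\alpha_2\alpha_3)$ and $z_*(w)=(w,\alpha_1/(\alpha_2w))$. The Jacobian has eigenvalues $0$ and $-(\alpha_1/w+\alpha_4w)$. The transfer function and the integral gain are
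\[
\frac{-\alpha_2\alpha_3w}{s\,(s+\alpha_1/w+\alpha_4w)},\qquad
\kappa(w)=\frac{\alpha_2\alpha_3w^2}{\alpha_1+\alpha_4w^2}.
\]
Both $\kappa$ and $\kappa'$ are positive for $w>0$, so Theorem~\ref{thm:main} applies. An equilibrium of the loop must have $y=\bar v$ and hence $w=\bar w$, which determines it. Boundedness is~\cite[Theorem~1]{wafi}, since the plant is positive, linear, and stable, with $G>0$.
\end{proof}

When $\alpha_2=\alpha_4$, the loop is the mass-action system of the network
\[
\varnothing\to Z_1,\qquad Z_1\to Z_1+X_1,\qquad X_1\to X_2\to\dots\to X_n\to\varnothing,\qquad
X_j\to X_j+Z_2,\qquad Z_1+Z_2\to\varnothing .
\]
Only the last reaction is bimolecular. All the behaviors in Corollary~\ref{cor:chaos} are obtained by choosing $n$ and the sensing rates $\alpha_3c_j$, and they survive a sufficiently small dilution of all species. In particular, for the AIC with a stable positive linear plant, local stability of the unique equilibrium and boundedness of all solutions do not imply global stability.

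\subsection{Universality and the Nonlinear II Controller}
\label{sec:nII}

The second controller of~\cite{pipo}, taken from the motif of~\cite{shoval}, is
\begin{equation}
\label{eq:nII}
\dot z=\alpha z(y_0-v),\qquad w=z,\qquad \alpha,y_0>0 .
\end{equation}

\begin{corollary}[Universality of the nonlinear II controller]
\label{cor:nII}
For all $\alpha,y_0>0$, the controller~\eqref{eq:nII} satisfies Assumption~\ref{ass:int} and is cascade universal at every $\bar w>0$. All nonnegative solutions of the resulting loops are bounded.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:int} holds with $\bar v=y_0$, $z_*(w)=w$, and $\kappa(w)=\alpha w$. The inequality $\dot w\le\alpha y_0w$ provides the affine growth bound and, since the plant is linear, forward completeness. The controller is PITO by~\cite[Lemma~6]{pipo}, so $z$ is bounded by~\cite[Theorem~1]{pipo}. The state of the stable linear plant is then bounded too.
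\end{proof}

Solutions on $\cN$ are bounded for all real times, so the plant can be eliminated from their equations. They satisfy Volterra's logistic equation with distributed delay (see~\cite{ruan}),
\[
\dot z(t)=\alpha z(t)\Big(y_0-\int_0^\infty H(\tau)z(t-\tau)\,d\tau\Big),\qquad
H(\tau)=\sum_{j=1}^nc_j\frac{\gamma^j\tau^{j-1}}{(j-1)!}e^{-\gamma\tau}\ge0 .
\]
The dynamics~\eqref{eq:target} therefore also occur in this classical equation, with a prescribed growth rate and a nonnegative kernel.

\section{Conclusions}
\label{sec:conclusion}

We asked which dynamics can occur within the bounds provided by the PIPO and PITO properties. For both controllers of~\cite{pipo}, and for every controller satisfying Assumption~\ref{ass:int}, Theorem~\ref{thm:main} shows that a positive linear cascade suffices to approximate any smooth flow on a compact manifold, in slow time and with an added rotation. The convergence theorems for first-order plants and the Poincar\'e--Bendixson theorem for cascades sensed at their last stage thus depend on those particular structures. They do not follow from linearity, positivity, and stability of the plant, even when the regulated equilibrium is stable.

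The result is an existence statement. The cascades in the proof are very long, the weights must be finely tuned, and the invariant manifolds are small and carry slow dynamics. We do not describe the trajectories outside their basins or that of the equilibrium. It remains open how many stages, or how many nonzero weights, are needed for chaos, and whether arbitrary dynamics can also be obtained at large amplitude.

\end{document}
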